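# Smooth Set Functions Have Sublinear Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many features must be pooled to approximate a permutation invariant function of $M$ points in $[0,1]^d$. For functions that are merely continuous, the answer is known to be of order $Md$. Our main theorem shows that if the partial derivatives up to order $r$ are bounded by one, then $O((M/\epsilon)^{d/r})$ fixed features give uniform error $\epsilon$. If all derivatives are bounded by one, polylogarithmically many features suffice. For scalar elements the features are power sums, and their number is optimal for every finite $r$. For vector elements they are local moments with a Lipschitz decoder. Their number is then optimal up to a logarithm, and they cannot be made continuous. We go on to determine the cost of learning such functions. For $r>d$, both the number of examples and the size of a ReLU network are $\exp\Theta((M/\epsilon)^{d/r})$ as $M$ grows. Thus permutation invariance removes the curse of dimensionality exactly when the smoothness exceeds the dimension of a single element.

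## 1 Introduction

The standard model for a function on sets is the DeepSets architecture $\rho(\sum_{x\in X}\phi(x))$ of Zaheer et al. [1]. They proved that it represents every continuous invariant function of $M$ real numbers, with $\phi(x)=[1,x,\dots,x^M]$. The dimension of $\phi$, called the *latent dimension*, cannot be taken below $M$, even for approximation [2, 3]. For elements of $\mathbb R^d$ it lies between $d(M-1)$ and $2Md+1$ [4, 5].

These results leave two questions open. The first concerns **representation**. A latent vector of dimension $Md$ is as large as the set itself, whereas the networks in [1] summarize thousands of points by a few hundred numbers. Is there a general reason why a short summary should exist?

The second concerns **learning**. Without symmetry, uniform approximation of a function of $Md$ variables takes at least $2^{\lfloor Md/2\rfloor}$ examples, even if all its partial derivatives of all orders are bounded by one [6]. Does permutation invariance remove this exponential cost?

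We answer both questions under the usual hypothesis of approximation theory, a bound on finitely many partial derivatives. We assume nothing about the form of the interactions between elements or the distribution of the sets.

**Main contributions.** (i) We show that $k$ power sums determine any invariant $C^r$ function of $M$ scalars up to $O(M/k^r)$, which gives the optimal latent dimension. (ii) We prove the corresponding result in every dimension using local moments, together with lower bounds (Sec. 2). (iii) We obtain invariant and equivariant models whose features do not depend on the target (Sec. 3). (iv) We find the sample complexity and the network size up to a constant in the exponent, and show that the curse of dimensionality holds if and only if $r\le d$ (Sec. 4).

## 2 Permutation Invariance and Smoothness

### 2.1 Problem Definition

Let $\Omega=[0,1]^d$. A set $X=\{x_1,\dots,x_M\}$ of points of $\Omega$ may have repeated elements, and $X+Y$ denotes union with multiplicity. A set function is a function $f:\Omega^M\to\mathbb R$ that is invariant under permutations of its $M$ arguments. We write $|f|_j$ for the largest supremum norm of a partial derivative of $f$ of total order $j$.

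**Property 1.** *Let $r\in\{1,2,\dots,\infty\}$. A set function $f$ is **$r$-smooth**, written $f\in\mathcal S^r$, if it is of class $C^r$ and $|f|_j\le1$ for all integers $0\le j\le r$.*

Up to a factor independent of $M$, this class contains $\cos(\sum_m\psi(x_m))$ and $\tanh(\frac1M\sum_{m,n}\kappa(x_m,x_n))$ for smooth $\psi$ and $\kappa$.

Given $\phi:\Omega\to\mathbb R^N$, put $\Phi(X)=\sum_{x\in X}\phi(x)$. An **$\epsilon$-decomposition** of $f$ of latent dimension $N$ is a pair $(\phi,\rho)$ with $|f(X)-\rho(\Phi(X))|\le\epsilon$ for every $X$.

Some regularity must be required. Otherwise one can round the elements and store the whole set in the digits of one number, as in the countable case of [1]. We use two notions of regularity. One is continuity of $\phi$. The other is **$L$-stability**, for $L\ge1$: $\|\phi(x)\|_1\le L$ for all $x$, and $\rho$ is $L$-Lipschitz for the $\ell_1$ norm.

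Throughout, $0<\epsilon\le1/16$. The positive constants $c,C$ depend only on $r$ and $d$, and may change from line to line. For finite $r$ we abbreviate
$$K=(M/\epsilon)^{d/r}.$$

### 2.2 Structure

We start with **scalar** elements. Here it is enough to truncate the feature map of [1].

**Theorem 2.** *Let $d=1$, let $f$ be a set function, and suppose that $\sum_m x_m^j=\sum_m y_m^j$ for $j=1,\dots,k$. Then*
$$
\begin{aligned}
|f(X)-f(Y)|&\le C\,|f|_r\,M k^{-r} &&\text{if } f\in C^r \text{ and } k\ge r,\\
|f(X)-f(Y)|&\le |f|_{k+1}\,M\,2^{1-k} &&\text{if } f\in C^{k+1}.
\end{aligned}\tag{1}
$$
*Hence every $f\in\mathcal S^r$ has an $\epsilon$-decomposition with $\phi(x)=[x,\dots,x^N]$ and $\rho$ continuous, where $N\le\min\{M,CK\}$ if $r$ is finite, and $N=\lceil\log_2(2M/\epsilon)\rceil$ if $r=\infty$.*

For instance, 20 power sums of 5000 numbers determine every function in $\mathcal S^\infty$ to within $0.01$.

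For **vector** elements we take power sums locally. Let $r$ be finite and $D=\binom{r-1+d}{d}$, so that $r\le D\le r^d$. For an axis-parallel box $Q\subset\Omega$, let $u_Q$ translate and rescale each coordinate so that the closure of $Q$ becomes $[0,1]^d$. Define
$$\phi_Q(x)=\mathbf 1_Q(x)\,\big[u_Q(x)^\alpha\big]_{|\alpha|<r}\in\mathbb R^D .$$
We call $\Phi_Q(X)=\sum_{x\in X}\phi_Q(x)$ the *moments of $X$ in $Q$*. The coordinate $\alpha=0$ counts the elements in $Q$.

**Theorem 3.** *Partition $\Omega$ into boxes with sides at most $h\le1/(8dD)$, and let $\phi=[\phi_Q]_Q$. If a set function $f\in C^r$ has $|f|_j\le1$ for $1\le j\le r$, then for all $X,Y$,*
$$|f(X)-f(Y)|\le5M(8dDh)^r+2d\,\|\Phi(X)-\Phi(Y)\|_1 .\tag{2}$$
*Hence every $f\in\mathcal S^r$ has a $C$-stable $\epsilon$-decomposition with $N\le CK$. Every $f\in\mathcal S^\infty$ has an $\epsilon$-decomposition with $N\le C\log^{d^2+d}(M/\epsilon)$, features in $[0,1]$, and a $2d$-Lipschitz $\rho$. In both cases $\phi$ is independent of $f$.*

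The essential point is that (2) is linear in $M$. A Taylor expansion in all the variables has error of order $(Mh)^r$, which forces $h<1/M$ for every fixed $r$. We instead exchange the elements of $X$ for those of $Y$ one at a time, while $r$ reserved arguments of $f$ absorb the change in moments. Each exchange then costs $O(h^r)$. The Steinitz lemma supplies an order of exchanges in which the accumulated change stays bounded. The moments assigned to the reserved arguments need not come from actual points, so we represent them by a differential operator.

The next theorem shows that little can be improved, even if $\phi$ is adapted to $f$.

**Theorem 4.** *Let $r$ be finite and $M\ge C$. In each case below there is an $f\in\mathcal S^r$ whose $\epsilon$-decompositions satisfy the stated bound.*

*(a) If $\phi$ is continuous, then $N\ge c\min\{M,K\}$.*

*(b) If the decomposition is $L$-stable, then $N\ge c\min\{M,K\}/\log(ML/\epsilon)$.*

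*(c) If $\phi$ is continuous, $d\ge2$ and $\epsilon<c$, then $N\ge2M-2$.*

For scalars, the optimal latent dimension with continuous features is therefore $\Theta(\min\{M,(M/\epsilon)^{1/r}\})$. For vectors, part (c) shows that the jumps of the features in Theorem 3 are unavoidable. The proofs are in Appendices A, B and C.

### 2.3 Related Results

These theorems connect with work in several areas.

**Newton's theorem.** Theorem 2 is an approximate form of the fundamental theorem on symmetric polynomials. Barbançon [7] proved an exact form for finitely differentiable functions, using all $M$ power sums. The sets that share their first $k$ power sums form a connected family, by work of Arnold, Givental and Kostov; see [8]. We show that two such sets are joined within this family by a path whose length equals their matching distance. We then bound that distance as Kong and Valiant do [9].

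**The Lindeberg principle.** Replacing variables one at a time is Lindeberg's method. Chatterjee [10] extended it to exchangeable variables, with two matched moments. Götze, Naumov and Ulyanov [11] expand smooth symmetric functions in power sums near one point, for sequences of functions that are compatible across all numbers of variables. Theorem 3 concerns a single function, and arbitrary sets of vectors.

**Moment matching.** Daskalakis and Papadimitriou [12] build small covers for sums of independent indicators by matching power sums of the parameters. In our terms this treats certain multilinear set functions. Sec. 4 uses moment matching in the same way for all smooth set functions.

## 3 Deep Sets for Smooth Functions

### 3.1 Architecture

**Invariant model.** Theorem 3 gives the following model.

- Divide $\Omega$ into $q^d$ equal cubes, where $q=\lceil8dD(5M/\epsilon)^{1/r}\rceil$.
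- Add up the moments in each cube, obtaining $z=\Phi(X)\in\mathbb R^{Dq^d}$. Each element changes at most $D$ coordinates.
- Output
$$\rho(z)=\inf_Y\big\{f(Y)+2d\,\|z-\Phi(Y)\|_1\big\}.\tag{3}$$

This $\rho$ is $2d$-Lipschitz. Taking $Y=X$ gives $\rho(\Phi(X))\le f(X)$, and (2) gives $\rho(\Phi(X))\ge f(X)-\epsilon$. For $f\in\mathcal S^\infty$ we use the model with $r=\lceil\log(5M/\epsilon)\rceil$. Then $q=O(r^d)$ and $N=O(r^{d^2+d})$, with constants depending only on $d$. This derives the last part of Theorem 3 from (2).

**Equivariant model.** An equivariant map has components $f_m(X)=g(x_m;X-\{x_m\})$, where $g(x;\cdot)$ is a set function. If the components obey the same derivative bounds, we apply (3) to $g(x;\cdot)$ and obtain
$$\big|f_m(X)-\rho\big(x_m,\Phi(X)-\phi(x_m)\big)\big|\le\epsilon .$$
The second argument is computed by one equivariant linear layer $\lambda\mathbf I+\gamma\mathbf 1\mathbf 1^{\mathsf T}$ of [1], with $\lambda=-1$ and $\gamma=1$.

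### 3.2 Other Related Works

Han et al. [13] approximate set functions with bounded gradient, at a cost exponential in $M$. Siegel et al. [14] prove that DeepSets approximates $\alpha$-Hölder functions, $\alpha\le1$, with about $\epsilon^{-Md/2\alpha}$ weights for fixed $M$. This is the same rate as without symmetry. They leave higher smoothness open, and note that an analysis which tracks the constants may be needed to see differences between models.

Bounds with mild dependence on $M$ are known under other hypotheses. Weimar [15] treats symmetric subspaces of tensor product Hilbert spaces. Bachmayr et al. [16] assume exponentially convergent approximation by polynomials of low total degree, and count the symmetric ones. Property 1 does not provide such approximations uniformly in $M$. For example, $\cos(\sum_m x_m)$ lies in $\mathcal S^\infty$, but restricting it to the diagonal shows that it needs degree $\Omega(M)$.

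To our knowledge, what is new here is (i) a sublinear latent dimension for the whole class $\mathcal S^r$, (ii) the threshold $r=d$, and (iii) the sharp order of the complexity, to which we now turn.

## 4 Applications

### 4.1 Sample Complexity and Network Size

Let $n$ be the least number of labeled sets from which a deterministic algorithm can recover every $f\in\mathcal S^r$ with uniform error $\epsilon$. The algorithm may choose the sets adaptively. Let $w$ be the least number of weights in a DeepSets architecture, with ReLU networks for $\phi$ and $\rho$, that can approximate every $f\in\mathcal S^r$ with uniform error $\epsilon$.

**Theorem 5.** *The following hold for all sufficiently large $M$.*

*(a) If $r\le d$, then $n,w\ge e^{cM}$.*

*(b) If $d<r<\infty$, and $\epsilon\ge M^{-a}$ for a fixed $0<a<r/d-1$, then*
$$\exp\big(c\,(M/\epsilon)^{d/r}\big)\ \le\ n,\,w\ \le\ \exp\big(C\,(M/\epsilon)^{d/r}\big).$$

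*(c) If $r=\infty$, then $n,w\le\exp\big(C\log^{d^2+d+1}(M/\epsilon)\big)$.*

*The lower bounds on $w$ hold for all feedforward ReLU architectures.*

Smoothness alone does not remove the exponential cost [6], and by (a) neither does symmetry with at most $d$ derivatives. For point clouds in $\mathbb R^3$, the cost becomes subexponential at exactly four derivatives. The lower bounds are proved in Appendix C and the upper bounds in Appendix D. The networks constructed there are continuous, and their latent layers have polynomial width, consistent with Theorem 4(c).

### 4.2 Population Statistics

Zaheer et al. conjectured that their decomposition extends to sets of all sizes. An exact continuous decomposition of finite latent dimension cannot do this in general [2]. Theorem 3 gives an approximate, finite-dimensional version for statistics in which each element has influence $1/M$.

Suppose that $f_M$ is a set function on $M$ points with $|f_M|_j\le1/M$ for $1\le j\le r$. Applying (2) to $Mf_M$ gives
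$$|f_M(X)-f_M(Y)|\le5(8dDh)^r+2d\,\big\|\tfrac1M\Phi(X)-\tfrac1M\Phi(Y)\big\|_1 .$$
So one feature map of dimension $O(\epsilon^{-d/r})$ serves every set size. Each $f_M$ is within $\epsilon$ of a $2d$-Lipschitz function of the averaged features. Since $\Phi(X)$ determines $M$, these decoders combine into a single function of $\Phi(X)$.

## 5 Summary

A smooth set function is determined, up to a small error, by far fewer sums than the set has coordinates. For $r>d$, the quantity $(M/\epsilon)^{d/r}$ governs the latent dimension, and also the logarithms of the sample complexity and the network size. For vector elements a logarithmic gap remains in the stable latent dimension. We have not optimized the exponents for $r=\infty$, nor the constants, which grow quickly with $d$.

# Appendix

## A Proofs Related to Theorem 2

Let $d=1$. For sorted sets of equal size, put $\operatorname{dist}(X,Y)=\sum_i|x_i-y_i|$. This is the least cost of a matching between $X$ and $Y$. It equals $\int_0^1|G|$, where
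$$G(t)=\#\{i:x_i\le t\}-\#\{i:y_i\le t\}.$$
In particular, it is unchanged when common elements are removed.

For a set $Z$, define a function on its elements by $a_Z(z_i)=\partial_if(Z)$. By invariance, this is well defined and does not depend on how $Z$ is ordered. Its divided difference at distinct elements $z_0,\dots,z_j$ is
$$a_Z[z_0,\dots,z_j]=\sum_i\omega_i\,a_Z(z_i),\qquad \omega_i=\prod_{l\ne i}(z_i-z_l)^{-1}.$$
The first lemma shows that $a_Z$ behaves like a smooth function of one variable.

**Lemma 6.** *If $f\in C^{j+1}$, then $|a_Z[z_0,\dots,z_j]|\le2^j|f|_{j+1}$.*

*Proof.* Number the arguments of $f$ from $0$, with $z_0,\dots,z_j$ first. Let $\tau_i$ exchange arguments $i-1$ and $i$. Define $g_0=\partial_0f$ and
$$g_i(Z)=\int_0^1(\partial_{i-1}g_{i-1}-\partial_ig_{i-1})\big(tZ+(1-t)\tau_iZ\big)\,dt .$$
Then $(z_{i-1}-z_i)\,g_i(Z)=g_{i-1}(Z)-g_{i-1}(\tau_iZ)$. Since $a_{\tau_iZ}=a_Z$, this is the recursion for divided differences. Hence $g_i(Z)=a_Z[z_0,\dots,z_i]$ whenever these elements are distinct.

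The matrix $tI+(1-t)\tau_i$ is doubly stochastic, so composition with it does not increase any seminorm $|\cdot|_l$. Therefore $|g_i|_l\le2|g_{i-1}|_{l+1}$, which gives $|g_j|_0\le2^j|f|_{j+1}$. ∎

Next we move from $X$ to $Y$ while keeping the power sums fixed.

**Lemma 7.** *Let $f\in C^1$. Suppose that $|a_Z[z_0,\dots,z_k]|\le\eta\sum_i|\omega_i|$ for every set $Z$ and all distinct $z_0,\dots,z_k\in Z$. If $X$ and $Y$ share their first $k$ power sums, then $|f(X)-f(Y)|\le\eta\operatorname{dist}(X,Y)$.*

*Proof.* We use induction on the number of elements not shared by $X$ and $Y$. There is nothing to prove if $X=Y$. Otherwise, hold the shared elements fixed and sort the others. These have equal power sums up to order $k$, and no $x_i$ equals any $y_l$.

Let $\sigma_i=\operatorname{sign}(y_i-x_i)$, and let $I_i$ be the closed interval between $x_i$ and $y_i$. Because both lists are sorted, $i<l$ and $\sigma_i\ne\sigma_l$ imply $\max I_i\le\min I_l$.

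The sequence $\sigma$ changes sign at least $k$ times. If it did not, some polynomial $p$ of degree less than $k$ would have sign $\sigma_i$ in the interior of each $I_i$. Then $\sum_i\int_{x_i}^{y_i}p>0$, contradicting the equality of the power sums.

Choose $k+1$ increasing indices with alternating signs, and relabel them $0,\dots,k$. Let $P(s)=\prod_{j=0}^k(s-x_j)$. On $I_j\setminus\{x_j\}$, the polynomial $P$ has sign $(-1)^{k-j}\sigma_j$. This sign is the same for all $j$; call it $\varsigma$. Put $t^*=\min_j|P(y_j)|>0$.

The function $\log|P|$ is strictly concave on $I_j\setminus\{x_j\}$. So, starting from $x_j$, $|P|$ increases strictly from $0$ to its maximum on $I_j$, which is at least $t^*$. We obtain continuous monotone paths $z_j:[0,t^*]\to I_j$ with $z_j(0)=x_j$ and $P(z_j(t))=\varsigma t$.

For $0<t<t^*$, each $z_j(t)$ is interior to $I_j$, so these points are distinct. Thus
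$$P(s)-\varsigma t=\prod_j\big(s-z_j(t)\big),\qquad \dot z_j=\varsigma/P'(z_j)=\varsigma\,\omega_j .$$
Let $Z(t)$ be $X$ with each chosen $x_j$ replaced by $z_j(t)$. Then
$$\Big|\frac d{dt}f(Z(t))\Big|=\big|a_{Z(t)}[z_0,\dots,z_k]\big|\le\eta\sum_j|\dot z_j| .$$
Put $X'=Z(t^*)$ and $\ell=\sum_j|z_j(t^*)-x_j|$. The paths are monotone and stay in the $I_j$, so
$$|f(X)-f(X')|\le\eta\ell,\qquad \operatorname{dist}(X',Y)\le\operatorname{dist}(X,Y)-\ell .$$

The factorization of $P-\varsigma t$ persists at $t^*$ by continuity. Only the constant coefficient has changed, so by Newton's identities $X'$ has the same first $k$ power sums as $X$. Moreover, the $y_j$ that attains $t^*$ is a root of $P-\varsigma t^*$. Hence $X'$ shares more elements with $Y$ than $X$ does, and the induction hypothesis applies. ∎

We need two classical facts. In both, $s\ge1$ is an integer and $C_s$ depends only on $s$.

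- *Favard's theorem* [17]. If the divided differences of order $s$ of a function on a finite subset of $[0,1]$ are bounded by $B$, the function has an extension $F\in W^{s,\infty}[0,1]$ with $\|F^{(s)}\|_\infty\le C_sB$.
- *Jackson's theorem* [18, Ch. 7]. For $k\ge s$, every $F\in W^{s,\infty}[0,1]$ is uniformly within $C_sk^{-s}\|F^{(s)}\|_\infty$ of a polynomial of degree less than $k$.

*Proof of Theorem 2.* Let $F'=\operatorname{sign}G$. Then $\operatorname{dist}(X,Y)=\sum_i(F(y_i)-F(x_i))$. Subtracting a polynomial of degree at most $k$ from $F$ does not change this sum. Jackson's theorem therefore gives $\operatorname{dist}(X,Y)\le CM/k$.

Let $f\in C^r$ and $k\ge r$, and fix distinct $z_0,\dots,z_k\in Z$. By Lemma 6 and the two facts with $s=r-1$, there is a polynomial $p$ of degree less than $k$ with
$$|a_Z(z_i)-p(z_i)|\le C|f|_r\,k^{1-r}\quad\text{for all } i.$$
For $r=1$, take $p=0$. Since $\sum_i\omega_ip(z_i)=0$, Lemma 7 applies with $\eta=C|f|_rk^{1-r}$. This proves the first bound in (1).

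The monic Chebyshev polynomial $T$ of degree $k$ for $[0,1]$ has supremum norm $2^{1-2k}$, and $\sum_i\omega_iT(z_i)=1$. Hence $\sum_i|\omega_i|\ge2^{2k-1}$. By Lemma 6 we may take $\eta=2^{1-k}|f|_{k+1}$. As $\operatorname{dist}(X,Y)\le M$, the second bound follows.

For the stated $N$, the equality $\Phi(X)=\Phi(Y)$ now implies $|f(X)-f(Y)|\le\epsilon$. When $N=M$ it implies $X=Y$. By compactness, there is an $L$ such that $|f(X)-f(Y)|\le2\epsilon+L\|\Phi(X)-\Phi(Y)\|_1$ for all $X,Y$. The continuous function
$$\rho(z)=\epsilon+\min_Y\{f(Y)+L\|z-\Phi(Y)\|_1\}$$
then has error at most $\epsilon$. ∎

## B Proofs Related to Theorem 3

We use the *Steinitz lemma* in the form proved in [19]. If vectors of norm at most $1$ in an $n$-dimensional normed space sum to zero, they can be ordered so that every partial sum has norm at most $n$.

### B.1 Taylor Expansion as Multiplication

Fix a box $Q$ with lowest corner $o$ and sides at most $h$, and a number $\theta\ge8dh$. Introduce commuting variables $\xi_\alpha$ for $\alpha\in\mathbb N^d$ with $1\le|\alpha|<r$, and give $\xi_\alpha$ weight $|\alpha|$. Let $\mathcal A$ be the algebra of real polynomials in these variables, in which monomials of weight at least $r$ are set to zero. The norm
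$$\Big\|\sum_\mu b_\mu\,\mu\Big\|=\sum_\mu|b_\mu|\,\theta^{-\operatorname{wt}(\mu)},$$
where $\mu$ runs over monomials, is submultiplicative. For $x\in Q$ define
$$E(x)=1+\sum_\alpha\frac{(x-o)^\alpha}{\alpha!}\,\xi_\alpha,\qquad E(X)=\prod_{x\in X}E(x).$$

Regard $E(x)-1$ as a polynomial in $u=u_Q(x)$. The coefficient of $u^\alpha$ has weight $|\alpha|$, and the norms of the coefficients sum to at most $e^{dh/\theta}-1$. In the series for the logarithm, every term of degree at least $r$ in $u$ therefore vanishes. We obtain
$$\log E(x)=\sum_{1\le|\alpha|<r}u_Q(x)^\alpha\,\kappa_\alpha,\qquad \sum_\alpha\|\kappa_\alpha\|\le-\log\big(2-e^{dh/\theta}\big)\le\frac{2dh}\theta,\tag{4}$$
where the $\kappa_\alpha\in\mathcal A$ do not depend on $x$. Thus $\log E(X)$ is a linear function of the moments $\Phi_Q(X)$.

For a $C^r$ set function $G$ of $n$ arguments, define $\langle R,G\rangle$ linearly in $R\in\mathcal A$ by
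$$\langle\xi_{\alpha_1}\cdots\xi_{\alpha_s},G\rangle=\partial_{x_1}^{\alpha_1}\cdots\partial_{x_s}^{\alpha_s}G(o,\dots,o)$$
for $0\le s\le n$, and by zero for $s>n$. Invariance of $G$ makes this independent of the order of the factors.

**Lemma 8.** *(a) For $X\in Q^n$, $\;|G(X)-\langle E(X),G\rangle|\le(ndh)^r|G|_r$.*

*(b) If $n\ge r+1$ and $x\in Q$, then $|\langle R,G(\cdot,x)\rangle-\langle R\,E(x),G\rangle|\le\theta^r\|R\|\,|G|_r$.*

*(c) If $\theta\le1$, $R$ has no constant term, and $|G|_j\le1$ for $1\le j<r$, then $|\langle R,G\rangle|\le\|R\|$.*

*Proof.* Expanding the product and using invariance shows that $\langle E(X),G\rangle$ is the Taylor polynomial of $G$ of degree $r-1$ at $(o,\dots,o)$, evaluated at $X$. This gives (a).

For (b), it suffices to take a monomial $R$ of weight $j$. By invariance, $\langle RE(x),G\rangle$ is the Taylor polynomial of degree $r-1-j$ at $o$ of the function $x\mapsto\langle R,G(\cdot,x)\rangle$. The remainder is at most $(dh)^{r-j}|G|_r\le\theta^r\|R\||G|_r$.

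Part (c) follows from the definition of the norm. ∎

### B.2 Exchanging the Elements of One Box

**Lemma 9.** *Let $Q$ have sides at most $h$, and suppose that $\theta=8dDh\le1$. Let $g$ be a $C^r$ set function of $m$ arguments with $|g|_j\le1$ for $1\le j\le r$. Then for all $X,Y\in Q^m$,*
$$|g(X)-g(Y)|\le5m\theta^r+\|\Phi_Q(X)-\Phi_Q(Y)\|_\infty .$$

*Proof.* Let $\delta$ denote the last term. Put $v_i=\log E(x_i)-\log E(y_i)$, and let $\bar v$ be the average of the $v_i$. By (4), each of $\|\log E(y_i)\|$, $\|v_i\|$ and $\|\bar v\|$ is at most $1/(4D)$. Also $m\|\bar v\|\le\delta/(4D)$.

The vectors $v_i-\bar v$ sum to zero and lie in the span of the $\kappa_\alpha$, which has dimension less than $D$. By the Steinitz lemma, we can order the pairs $(x_i,y_i)$ so that
$$s_t=\sum_{i\le t}(v_i-\bar v)\quad\text{satisfies}\quad\|s_t\|\le\tfrac12\quad\text{for all } t.$$

Reserve the first $k=\min\{m,r\}$ arguments, and let $X_0=\{x_1,\dots,x_k\}$ and $Y_0=\{y_1,\dots,y_k\}$. For $k\le t\le m$, define
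$$R_t=e^{s_t}E(Y_0),\qquad g_t=g(\,\cdot\,,y_{k+1},\dots,y_t,x_{t+1},\dots,x_m),\qquad H_t=\langle R_t,g_t\rangle .$$
Since $k\le D$, we have $\|R_t\|\le e^{3/4}$ and $k\|\bar v\|\le1/4$. By construction,
$$R_k\,e^{k\bar v}=E(X_0),\qquad R_{t-1}E(x_t)=R_t\,e^{\bar v}E(y_t),\qquad R_m=E(Y_0).\tag{5}$$
For $1\le j\le k$, Lemma 8(c) gives
$$|\langle R_te^{j\bar v},g_t\rangle-H_t|\le\|R_t\|\,\|e^{j\bar v}-1\|\le e\,j\|\bar v\| .\tag{6}$$

The outer identities in (5), together with Lemma 8(a) and (6), give
$$|g(X)-H_k|\le\theta^r+ek\|\bar v\|,\qquad|g(Y)-H_m|\le\theta^r .$$

Now let $k<t\le m$, so that $k=r$. Let $G$ be the set function of $r+1$ arguments obtained from $g_t$ by freeing argument $t$. Then $g_{t-1}=G(\cdot,x_t)$ and $g_t=G(\cdot,y_t)$. Apply Lemma 8(b) to each side of the middle identity in (5), and then use (6). This gives
$$|H_{t-1}-H_t|\le(e^{3/4}+e)\,\theta^r+e\|\bar v\|\le5\theta^r+e\|\bar v\| .$$
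Adding these bounds, $|g(X)-g(Y)|\le5m\theta^r+em\|\bar v\|\le5m\theta^r+\delta$. ∎

*Proof of Theorem 3.* Let $\delta=\|\Phi(X)-\Phi(Y)\|_1$, and let $2s$ be the part of $\delta$ that comes from the counts. Move $s$ elements of $X$ to obtain a set $X'$ with the same count as $Y$ in every box. This changes $f$ by at most $ds$.

Each move changes the moments of two boxes, by at most $1$ in each coordinate. Hence
$$\sum_Q\|\Phi_Q(X')-\Phi_Q(Y)\|_\infty\le(\delta-2s)+2s=\delta .$$
Now pass from $X'$ to $Y$ one box at a time, applying Lemma 9 with the elements outside that box held fixed. The total change from $X$ to $Y$ is at most $ds+5M\theta^r+\delta\le5M\theta^r+2d\delta$. This proves (2). The remaining assertions were derived from (2) in Sec. 3.1. ∎

## C Lower Bounds

### C.1 A Family of Smooth Set Functions

Fix a smooth function $b$ on $\mathbb R^d$ with compact support in $(0,1)^d$, and a segment $\gamma:[-1,1]\to(0,1)^d$ with $b(\gamma(t))=t$. Let $q$ be the largest even integer with $q^d\le M$ and $q^r\le c_1M/\epsilon$, where $c_1$ is a small constant. For $M\ge C$, the number $P=q^d$ is at least $c\min\{M,K\}$.

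Divide $\Omega$ into $P$ equal cubes and put $m=\lfloor M/P\rfloor$. For each cube $Q$, define
$$s_Q(X)=\sin\Big(\frac\pi{2m}\sum_{x\in X}b(u_Q(x))\Big).$$
For $t\in[-1,1]^P$, let $X(t)$ consist of $m$ copies of $u_Q^{-1}(\gamma(t_Q))$ for each $Q$, with any remaining elements at the origin. Then $s_Q(X(t))=\sin(\pi t_Q/2)$.

Group the cubes into $p=P/2$ pairs $(Q_i,Q_i')$, and set
$$F=\frac1p\sum_{i=1}^ps_{Q_i}s_{Q_i'},\qquad F_\sigma=\frac1P\sum_Q\sigma_Q\,s_Q\quad\text{for }\sigma\in\{\pm1\}^P .$$
A derivative of $s_Q$ of order $1\le j\le r$ is at most $Cq^j/m$, and vanishes unless all the differentiated elements lie in $Q$. So at most one summand contributes to any such derivative of $F$ or $F_\sigma$. This gives $|F|_j,|F_\sigma|_j\le Cq^j/M$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,3/4]$ and has $\chi(1)=1$. By the chain rule, $|\chi\circ F_\sigma|_j\le Cq^j/M$ as well. For $c_1$ small enough, $16\epsilon F$ and all the functions $16\epsilon\,\chi\circ F_\sigma$ therefore belong to $\mathcal S^r$.

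Finally, for each $l$, greedy selection and Hoeffding's inequality give a code $\mathcal C_l\subset\{\pm1\}^l$ with at least $e^{l/8}$ words, any two of which differ in at least $l/4$ places.

### C.2 Proof of Theorem 4

For (a) and (b), take $f=16\epsilon F$. Write $X(t,t')$, where $t,t'\in[-1,1]^p$ are the parameters of the cubes $Q_i$ and $Q_i'$. Since $\Phi$ is a sum, the difference $\Phi(X(t_1,t'))-\Phi(X(t_2,t'))$ does not depend on $t'$.

**(a)** Suppose that $N\le p/2$. The map $t\mapsto\Phi(X(t,0))-\Phi(X(-t,0))$ is continuous and odd. The $N$-skeleton of the cube $[-1,1]^p$ is $(N-1)$-connected, so there is an odd continuous map from the sphere $S^N$ into it [20, Sec. 5.3]. By the Borsuk–Ulam theorem, our map vanishes at some $t$ in this skeleton.

At least $p-N\ge p/2$ coordinates of this $t$ are $\pm1$. Hence $f(X(t,t))\ge8\epsilon$ and $f(X(-t,t))\le-8\epsilon$. These two sets have the same value of $\Phi$, which is a contradiction.

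**(b)** For distinct $\sigma,\sigma'\in\mathcal C_p$, we have $f(X(\sigma,\sigma))=16\epsilon$ and $f(X(\sigma',\sigma))\le8\epsilon$. The vectors $\Phi(X(\sigma,0))$ are therefore $6\epsilon/L$-separated in $\ell_1$. They lie in a ball of radius $ML$. Comparing volumes gives $e^{p/8}\le(1+ML^2/\epsilon)^N$, which is the claim.

**(c)** Choose a circle $\Gamma:[0,2\pi]\to\Omega$ and a smooth $\zeta:\Omega\to\mathbb C$ with $|\zeta|\le1$ and $\zeta(\Gamma(t))=e^{it}$. A derivative of order at most $r$ of $\prod_m\zeta(x_m)$ affects at most $r$ factors. So $f=c_2\operatorname{Re}\prod_m\zeta(x_m)$ belongs to $\mathcal S^r$ for some constant $c_2>0$.

Suppose that $N\le2M-3$. We use the argument of Hobby and Rice [21]. Let $\Psi(t)=(\phi(\Gamma(t)),t)\in\mathbb R^{N+1}$. For $v\in S^{N+1}$, cut $[0,2\pi]$ into $N+2$ consecutive intervals $[t_{j-1},t_j]$ of lengths $2\pi v_j^2$. The map
$$v\mapsto\sum_j\operatorname{sign}(v_j)\big(\Psi(t_j)-\Psi(t_{j-1})\big)$$
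is continuous and odd, so it has a zero. The total increment of $\Psi$ is $(0,2\pi)$. At the zero, the increments over the intervals of either sign therefore sum to $(0,\pi)$.

One of the two signs has at most $\lfloor(N+2)/2\rfloor\le M-1$ intervals. Let $X$ and $Y$ be the images under $\Gamma$ of their left and right endpoints. Then $\Phi(X)=\Phi(Y)$ and $\prod_Y\zeta=-\prod_X\zeta$. Complete both sets to size $M$ with the same points of the circle, chosen so that $\prod_X\zeta=1$. Now $f(X)=c_2$ and $f(Y)=-c_2$, so the error is at least $c_2$. ∎

### C.3 The Lower Bounds in Theorem 5

For distinct $\sigma,\sigma'\in\mathcal C_P$, we have $F_\sigma+F_{\sigma'}\le3/2$. So the regions $\{F_\sigma>3/4\}$ are disjoint. Outside its region, $\chi\circ F_\sigma$ vanishes with all its derivatives. Hence
$$16\epsilon\sum_{\sigma\in\mathcal C_P}\pm\,\chi\circ F_\sigma\in\mathcal S^r$$
for every choice of signs. The value of this function at $X(\sigma)$ is $\pm16\epsilon$, with the sign chosen for $\sigma$.

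Run an algorithm on the zero function. If it uses fewer than $|\mathcal C_P|$ labels, it misses some region. It then cannot distinguish the two functions $\pm16\epsilon\,\chi\circ F_\sigma$ for that region. So $n\ge e^{P/8}$.

An architecture that approximates all the sums above shatters the sets $X(\sigma)$. A ReLU architecture with $W$ weights has VC dimension $O(W^2)$ [22]. Untying the copies of $\phi$ turns a DeepSets architecture with $w$ weights into a feedforward one with $O(Mw)$ weights. Hence $w\ge ce^{P/16}/M$. Since $P\ge c\min\{M,K\}$ grows at least like a power of $M$, the lower bounds in (a) and (b) follow. ∎

## D The Upper Bounds in Theorem 5

Rounding the moments in Theorem 3 describes a set with $O(K\log(M/\epsilon))$ bits. To remove the logarithm, we record the moments accurately in large boxes and only roughly in small ones. This requires a version of Lemma 9 with several scales. It can be viewed as a higher order form of the grid bound for matching distance in [23].

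### D.1 Several Scales

We first construct sets whose moments can be adjusted.

**Lemma 10.** *For every box $Q$ and integer $t\ge1$, there is a set $U$ of at most $Ct$ points of $Q$ with the following property. If $v\in\mathbb R^D$ has an integer count coordinate and $\|v\|_\infty\le t$, then $\Phi_Q(U)+v=\Phi_Q(U')$ for some set $U'$ of points of $Q$.*

We call $U$ a *buffer of capacity $t$*, and we say that $U'$ *holds* $v$. Note that $|U'|\le Ct$.

*Proof.* We may take $Q$ to be the open unit cube. We may also take $t=1$, since in general $v$ is a sum of $t$ admissible vectors of norm at most $1$.

The nonconstant monomials have linearly independent gradients. So the map from tuples of points to their moments of positive degree has a surjective differential at some tuple $U_1$. Its image contains a neighborhood of the moments of $U_1$. Sufficiently many copies of $U_1$ can therefore absorb any change of size at most $2$ in these moments. Add one more point, which is deleted, kept or doubled to adjust the count. ∎

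**Lemma 11.** *Let $\mathcal Q_0=\{A\},\mathcal Q_1,\dots,\mathcal Q_J$ be nested partitions of a box $A$, in which each box is split into $2^d$ boxes at the next level. Suppose that the boxes of $\mathcal Q_j$ have sides at most $h_j=2^{J-j}h$. Let $B=2^{(3d+r+1)rJ}$, and assume that $Bh\le c$ for a small enough constant $c$.*

*Let $g$ be an $r$-smooth set function of $m$ arguments, let $X,Y\in A^m$, and put $\Delta_Q=\Phi_Q(X)-\Phi_Q(Y)$. If $\|\Delta_A\|_\infty\le1$, then*
$$|g(X)-g(Y)|\le C\Big((m+B)h^r+\|\Delta_A\|_\infty+\sum_{j=1}^Jh_j^r\sum_{Q\in\mathcal Q_j}\|\Delta_Q\|_\infty\Big).\tag{7}$$

*Proof.* We first compare two sets that contain buffers, and then remove the buffers.

*Step 1: ordering.* Let $v_i=[\phi_Q(x_i)-\phi_Q(y_i)]_Q$, where $Q$ runs over the boxes of all levels. There are at most $2^{dJ+1}$ such boxes, and $\sum_iv_i=\Delta$. Apply the Steinitz lemma to the vectors $v_i-\Delta/m$. After reordering the pairs,
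$$\Big\|\sum_{i\le t}v_i-\frac tm\Delta\Big\|_\infty\le\beta:=4D\,2^{dJ}\quad\text{for all } t.\tag{8}$$

Put $T=2^{(d+r)J}\beta$. Give each box $Q$ a buffer of capacity
$$t_Q=\lceil T\|\Delta_Q\|_\infty/m\rceil+2\beta\le3T .$$
Let $U$ be the union of the buffers, and let $s=|U|+r$. Both $s$ and $T$ are at most $C2^{(3d+r)J}$.

If $m\le\max\{s,T\}$, then (7) follows from Lemma 9 applied to $A$. Otherwise write $X=X_1+X_0$ and $Y=Y_1+Y_0$, where $X_0$ and $Y_0$ come from the last $s$ pairs.

*Step 2: exchange with buffers.* Fix any $W\in\Omega^r$, and start from the set $X_1+U+W$, which has $m$ elements. Cut the first $m-s$ indices into at most $2m/T$ consecutive batches of length at most $T$. Let $v$ be the sum of the $v_i$ over a batch. By (8), $\|v_Q\|_\infty\le t_Q$ for every $Q$. We process the batch in stages $J,J-1,\dots,0$.

- At stage $J$, replace the $x_i$ of the batch by the $y_i$, and add $v_Q$ to the buffer of each $Q\in\mathcal Q_J$.
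- At stage $j<J$, restore the buffers of level $j+1$ to their original points, and add $v_Q$ to the buffer of each $Q\in\mathcal Q_j$.

The buffer of $A$ is never restored. It holds a partial sum of the $(v_i)_A$, which by (8) has norm at most $\beta+1\le t_A$. So no capacity is exceeded.

For each box $Q$ above the finest level, $\phi_Q$ is a linear function of the features of its children. Hence stage $j$ preserves the moments in every box of $\mathcal Q_j$. Apply Lemma 9 in each of these boxes to the points that take part in the stage, holding all other points fixed. One batch then changes $g$ by at most
$$C\Big(Th^r+\sum_{j=0}^Jh_j^r\sum_{Q\in\mathcal Q_j}t_Q\Big)\le C\Big(Th^r+\frac Tm\sum_{j=0}^Jh_j^r\sum_{Q\in\mathcal Q_j}\|\Delta_Q\|_\infty\Big).$$
Here we used $\beta2^{dJ}h_0^r=Th^r$.

After the last batch we have a set $Y_1+V+W$, where $V$ does not depend on $W$ and
$$\Phi_A(V)=\Phi_A(U)+\Phi_A(X_1)-\Phi_A(Y_1).\tag{9}$$
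Summing over the batches, we find for every $W$ that
$$|g(X_1+U+W)-g(Y_1+V+W)|\le C\Big(mh^r+\sum_{j=0}^Jh_j^r\sum_{Q\in\mathcal Q_j}\|\Delta_Q\|_\infty\Big).\tag{10}$$

*Step 3: removing the buffers.* Use the algebra of Appendix B.1 for the box $A$, with $\theta=8dsh_0$. Then $\theta\le1$ and $\theta^r\le CBh^r$. Put
$$R=E(X_0)E(U)^{-1},\qquad R'=E(Y_0)E(V)^{-1}.$$
By (4), both have norm at most $e^{1/2}$. By (9), $\log R-\log R'=\sum_\alpha(\Delta_A)_\alpha\kappa_\alpha$. Hence $\|R-R'\|\le C\|\Delta_A\|_\infty$.

Choose a cube in $\Omega$ of side $\theta/2$ with a vertex at $o$. On the $r$-fold product of this cube, take an equally spaced tensor grid with $r$ nodes in each coordinate. By interpolation and scaling, a derivative of order $j$ at $(o,\dots,o)$ of a polynomial of degree less than $r$ is a fixed linear combination of its grid values. The absolute values of the coefficients sum to at most $C\theta^{-j}$.

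We therefore have a linear map $S\mapsto\nu_S$, from $\mathcal A$ to signed measures on the grid, with two properties. The total variation of $\nu_S$ is at most $C\|S\|$. And $\int p\,d\nu_S=\langle S,p\rangle$ for every invariant polynomial $p$ of degree less than $r$ in $r$ arguments.

Let $p$ be the Taylor polynomial of degree $r-1$ at $(o,\dots,o)$ of the function $g(X_1+\cdot)$, which has $s$ arguments. Since $|p|_r=0$, parts (a) and (b) of Lemma 8 are identities for $p$ and its restrictions. Thus
$$\int p(U+W)\,d\nu_R(W)=\langle R,p(U+\cdot)\rangle=\langle R\,E(U),p\rangle=p(X_0).$$
The tuples $X_0$ and $U+W$, for $W$ in the grid, are within $\ell_1$ distance $C\theta$ of $(o,\dots,o)$. So Taylor's theorem gives
$$\Big|g(X)-\int g(X_1+U+W)\,d\nu_R(W)\Big|\le C\theta^r .$$
The same bound holds for $Y$, $Y_1$, $V$ and $R'$. Since $|g|\le1$, replacing $\nu_{R'}$ by $\nu_R$ costs at most $C\|\Delta_A\|_\infty$. Finally, (10) bounds the difference of the two integrals against $\nu_R$, whose total variation is at most $C$. This proves (7). ∎

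### D.2 Choosing the Training Sets

Call a grid on $\Omega$ a *$q$-grid* if it cuts each axis into $q$ intervals, with lengths between $1/(2q)$ and $h=2/q$. For a suitable $q$ and every $q$-grid, we construct a feature map $\psi$, with sum $\Psi$, and a finite family $\mathcal Y$ of sets. Neither depends on $f$. They satisfy, for all $f\in\mathcal S^r$ and all $X,X'$,
$$|f(X)-f(X')|\le\epsilon+\|\Psi(X)-\Psi(X')\|_1,\qquad\min_{Y\in\mathcal Y}\|\Psi(X)-\Psi(Y)\|_1\le\epsilon .\tag{11}$$
We use the fact that an $\ell_1$ ball of radius $R$ in $\mathbb R^l$ splits into at most $(1+4R/\delta)^l$ parts of diameter at most $\delta$.

**Case (c).** Use the local moments of degree less than $\lceil\log(5M/\epsilon)\rceil$, take $q$ twice as large as in Sec. 3.1, and let $\psi=2d\phi$. The first inequality in (11) is (2). The values of $\Psi$ lie in a ball of radius $2dDM$, in dimension at most $C\log^{d^2+d}(M/\epsilon)$. Split this ball into parts of diameter $\epsilon$, and pick one set for each part that $\Psi$ attains. This gives
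$$\log|\mathcal Y|\le C\log^{d^2+d+1}(M/\epsilon).$$

**Case (b).** Let $J$ be the least positive integer with $2^{dJ}\ge\log M$. Let $q$ be the least multiple of $2^J$ above $C_1(M/\epsilon)^{1/r}$, for a large constant $C_1$. Keeping every $2^{J-j}$-th cut gives a grid of level $j$. Denote its local moment features by $\phi_j$. They have dimension $N_j=Dq^d2^{-d(J-j)}$.

The number $B$ of Lemma 11 is polylogarithmic in $M$. Also $h\le CM^{-1/r}$ and $q^d\le CM^{(1+a)d/r}$, where $(1+a)d/r<1$. So for large $M$ we have $Bh\le c$ and $Bq^d\le M$. We claim that
$$|f(X)-f(X')|\le C_2\Big(Mh^r+\|\Phi_0(X)-\Phi_0(X')\|_1+\sum_{j=1}^Jh_j^r\|\Phi_j(X)-\Phi_j(X')\|_1\Big),$$
with $C_2$ independent of $C_1$. If $\|\Phi_0(X)-\Phi_0(X')\|_1\ge1$, this follows from $|f|\le1$. Otherwise $X$ and $X'$ have equal counts in every box of level $0$, and we apply Lemma 11 to these boxes in turn.

Put $\psi=C_2[\phi_0,h_1^r\phi_1,\dots,h_J^r\phi_J]$, and choose $C_1$ so that $3C_2Mh^r\le\epsilon$. This gives the first inequality in (11).

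Each $\Phi_j(X)$ lies in a ball of radius $DM$. Split this ball into parts of diameter $Mh^r$ if $j=0$, and of diameter $M2^{-(r+1)(J-j)}$ if $j\ge1$. If two sets fall in the same part at every level, their values of $\Psi$ are within $3C_2Mh^r\le\epsilon$. Choose one set for each combination of parts that occurs. Then
$$\log|\mathcal Y|\le CN_0\log M+C\sum_{j=1}^JN_j(1+J-j)\le Cq^d\le CK .$$

**Recovery.** In both cases, define
$$\rho(z)=\min_{Y\in\mathcal Y}\big\{f(Y)+\|z-\Psi(Y)\|_1\big\}.\tag{12}$$
By (11), $f(X)-\epsilon\le\rho(\Psi(X))\le f(X)+3\epsilon$. Only the labels of the sets in $\mathcal Y$ are used. Running the construction with $\epsilon/3$ in place of $\epsilon$ proves the upper bounds on $n$.

### D.3 Realization by ReLU Networks

It remains to deal with the jumps of $\psi$. We take a median over shifted grids, a device used for ReLU approximation in [24].

Let $S=2dM+1$. For $0\le s<S$, consider the $q$-grid with interior cuts at $i/q+s/(2qS)$ for $1\le i<q$. Let $\psi^s$ and $\rho^s$ be the corresponding maps from Appendix D.2. Call grid $s$ *clear* for $X$ if no coordinate of any element of $X$ is within $1/(5qS)$ of one of its interior cuts. Cuts of different grids are at least $1/(2qS)$ apart. So each of the $dM$ coordinates spoils at most one grid, and a strict majority of the grids are clear for every $X$.

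Outside these neighborhoods of its cuts, each coordinate of $\psi^s$ is bounded and Lipschitz, with constants polynomial in $M/\epsilon$. Extend it to $\Omega$ with the same bounds. A function on $\Omega$ that is bounded by $1$ and $1$-Lipschitz can be approximated within $\delta$ by a ReLU network with $O(\delta^{-d}\log(1/\delta))$ weights [25]. Hence a network $\tilde\psi^s$ of size polynomial in $M/\epsilon$ is within $\epsilon/M$ of $\psi^s$, in the $\ell_1$ norm, outside those neighborhoods. Since $\rho^s$ is $1$-Lipschitz, every clear grid satisfies
$$\Big|f(X)-\rho^s\Big(\sum_{x\in X}\tilde\psi^s(x)\Big)\Big|\le4\epsilon .$$

Let the inner network be the concatenation of the $\tilde\psi^s$, and let the outer network return the median of the $S$ estimates. The error is at most $4\epsilon$ for every $X$.

ReLU networks compute absolute values, minima and medians exactly. So the whole model has at most $(M/\epsilon)^C\max_s|\mathcal Y^s|$ weights. Its architecture does not depend on $f$, which enters only through the biases $f(Y)$ in (12). Running the construction with $\epsilon/4$ in place of $\epsilon$ proves the upper bounds on $w$, and completes the proof of Theorem 5. ∎
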